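# A short proof, and a correction, of equilibrium portfolio selection under beliefs-dependent CRRA utilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Guan and Liang (arXiv:2410.16621, October 2024) consider an investor who averages certainty equivalents over the terminal regime of a Markov-modulated market. Their main result, for two regimes and power utilities, has two parts: a non-linear ODE system has a unique positive global solution, and this solution yields an equilibrium strategy. We treat both parts with a single martingale, for any finite number of regimes and for the same admissible class of feedback strategies with bounded investment proportions. The first part is proved as stated. The second is false as stated, because the objective conditions on the terminal regime and the ODEs do not; their own numerical example is a counterexample. We prove both natural corrections. Their strategy is an equilibrium if the conditioning is removed, and their objective has an equilibrium given by modified ODEs. In each case the equilibrium is unique among bounded, continuous, wealth-independent proportions.

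**Key words.** Portfolio selection, Regime-switching, Certainty equivalents, Equilibrium strategy, Contraction mapping

**MSC codes.** 93E20, 91G10, 60J27

## 1. Introduction

The portfolio problem of Merton (1969) remains tractable when the market coefficients follow an observable Markov chain; see Bäuerle and Rieder (2004) and Sotomayor and Cadenillas (2009). It is harder when risk aversion also changes with the regime, as in Gordon and St-Amour (2000), because different utility functions must then be compared. Desmettre and Steffensen (2023) make such comparisons by averaging certainty equivalents. Chen, Guan and Liang (2024), cited below as [CGL], bring this idea to a market with regime process $\epsilon$. Their objective is

$$
\sum_j \mathbb P(\epsilon_T=j\mid \epsilon_t=i)\,(u^j)^{-1}\Big(\mathbb E\big[u^j(X_T^\pi)\mid X_t^\pi=x,\ \epsilon_t=i,\ \epsilon_T=j\big]\Big). \tag{1.1}
$$

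It is time-inconsistent, so one looks for an equilibrium in the sense of Strotz (1955) and Ekeland and Lazrak (2006).

The main result of [CGL] concerns two regimes and CRRA utilities. It says that a four-dimensional ODE system has a unique positive solution on $(-\infty,T]$ ([CGL, Theorem 4.2]), and that the resulting strategy is an equilibrium ([CGL, Theorem 4.6]). The first proof compares ratios of the unknowns with solutions of Riccati equations. The second goes through a verification theorem for extended HJB equations ([CGL, Theorem 3.4]), whose hypotheses are checked in five steps using three moment lemmas. All our statements about [CGL] refer to the arXiv version of October 2024. We have not seen the full text of the later journal version.

The equilibrium assertion cannot be proved as printed. In passing from (3.4) to (3.5) in [CGL], the compensated jump martingale of $\epsilon$ is given mean zero under a law conditioned on $\epsilon_T=j$, although this conditioning changes the jump rates. The ODEs of [CGL] belong instead to the objective

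$$
\sum_j \mathbb P(\epsilon_T=j\mid \epsilon_t=i)\,(u^j)^{-1}\Big(\mathbb E\big[u^j(X_T^\pi)\mid X_t^\pi=x,\ \epsilon_t=i\big]\Big). \tag{1.2}
$$

One can therefore keep the strategy and change the objective, or keep the objective and change the strategy. Our proof covers both choices at once.

The closest method is that of Liang, Wang and Xia (2024), developed further by Cheng, Liang, Wang and Xia (2025). In a market with deterministic coefficients, they compute spike variations directly and solve the resulting equation for the strategy by contraction. We follow this plan. Their computation uses the lognormal law of wealth, which is lost under regime-switching and under wealth-dependent deviations, and Lemma 3.1 below takes its place. That lemma combines two familiar devices: the factorization of a power of wealth used in risk-sensitive control (e.g., Kuroda and Nagai (2002)), and the Feynman–Kac formula for a Markov chain (e.g., Bäuerle and Rieder (2004)). De Gennaro Aquino, Desmettre, Havrylenko and Steffensen (2025) already account for the effect of terminal conditioning on the dynamics, for a diffusion factor and by extended HJB equations.

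Our results are as follows.

(1) We give a short proof of global solvability and of the equilibrium property for power utilities and any finite chain. One martingale supplies both the spike variation and the contraction estimate. No HJB equation, Riccati comparison or separate moment lemma is needed, and deviations need not be continuous.

(2) The proof yields [CGL, Theorem 4.2] exactly as stated, and shows that the strategy of [CGL] is an equilibrium for (1.2). It also constructs an equilibrium for (1.1). Each is unique among bounded, continuous, wealth-independent proportions.

(3) We show that [CGL, Theorems 3.4 and 4.6] fail as printed. For completeness we also record a repaired verification theorem for general utilities, under local boundedness and integrability assumptions. The main proof does not use it.

Section 2 fixes the model. Sections 3 and 4 contain the whole proof. Section 5 treats the points in (3), and Section 6 concludes.

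## 2. Financial model and problem formulation

### 2.1. The financial model

On a filtered probability space satisfying the usual conditions, let $W$ be a Brownian motion and $\epsilon$ an independent right-continuous Markov chain, both with respect to the given filtration. The chain has state space $S=\{1,\dots,N\}$ and an arbitrary generator $Q=[q_{ik}]$. Put

$$
p(t,i,j)=\big(e^{(T-t)Q}\big)_{ij},\qquad S_i=\{j\in S:\ p(t,i,j)>0\}.
$$

For $t<T$, the set $S_i$ consists of the states accessible from $i$ and does not depend on $t$.

In regime $i$ the interest rate is $r_i$, and the stock has drift $\mu_i$ and volatility $\sigma_i>0$. We write

$$
\theta_i=\frac{\mu_i-r_i}{\sigma_i},\qquad m_i=\frac{\mu_i-r_i}{\sigma_i^2}.
$$

The model is time-homogeneous, so it can be started at any time $t<T$. Throughout, $I$ denotes either $[0,T)$ or $(-\infty,T)$.

### 2.2. The wealth process and trading strategy

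A strategy is a Borel function $\pi(t,x,i)$, the amount held in the stock. Wealth satisfies

$$
dX_s^\pi=\big[r_{\epsilon_s}X^\pi_s+(\mu_{\epsilon_s}-r_{\epsilon_s})\pi(s,X_s^\pi,\epsilon_s)\big]ds+\sigma_{\epsilon_s}\pi(s,X_s^\pi,\epsilon_s)\,dW_s. \tag{2.1}
$$

An *initial point* is a triple $(t,x,i)\in I\times(0,\infty)\times S$. Once it is fixed, $\mathbb E$ denotes expectation for the system started from $X_t^\pi=x$, $\epsilon_t=i$. We use the admissible class of [CGL, Definition 4.1].

**Definition 2.1.** The class $\Pi$ consists of the strategies $\pi$ such that

(i) (2.1) has a unique solution from every initial point, and this solution is positive;

(ii) $|\pi(t,x,i)|\le C|x|$ for some constant $C$.

Let $\mathcal V$ be the set of bounded continuous maps $v:I\to\mathbb R^N$. Each $v\in\mathcal V$ defines a strategy $\pi^v(t,x,i)=v_i(t)x$. It is admissible, because (2.1) is then linear with bounded coefficients.

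### 2.3. The objective functions and equilibrium strategy

Let $u^j(x)=x^{\gamma_j}/\gamma_j$, where $\gamma_j=1-\alpha_j$ and $\alpha_j\in(0,\infty)\setminus\{1\}$. We encode the two objectives by terminal weights $b_{kj}$ and their means $\rho_{ij}(t)=\mathbb E[b_{\epsilon_Tj}]$:

$$
\begin{aligned}
&\text{Case C (conditioned):} && b_{kj}=\mathbf 1_{\{k=j\}}, && \rho_{ij}(t)=p(t,i,j);\\
&\text{Case U (unconditioned):} && b_{kj}=1, && \rho_{ij}(t)=1.
\end{aligned}
$$

For an initial point $(t,x,i)$, a state $j\in S_i$ and a positive random variable $\xi$, set

$$
\mathcal C_j[\xi]=\left(\frac{\mathbb E[b_{\epsilon_Tj}\,\xi^{\gamma_j}]}{\rho_{ij}(t)}\right)^{1/\gamma_j},\qquad
J^\pi(t,x,i)=\sum_{j\in S_i}p(t,i,j)\,\mathcal C_j[X_T^\pi]. \tag{2.2}
$$

Then $J^\pi$ is (1.1) in Case C and (1.2) in Case U. For either sign of $\gamma_j$, the map $\mathcal C_j$ is increasing and positively homogeneous.

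**Definition 2.2.** Given $\hat\pi,\pi\in\Pi$ and $t\in I$, let $\pi_h$ equal $\pi$ on $[t,t+h)$ and $\hat\pi$ at other times. We call $\hat\pi$ an *equilibrium strategy* if

$$
\limsup_{h\downarrow0}\frac{J^{\pi_h}(t,x,i)-J^{\hat\pi}(t,x,i)}{h}\le0
$$

for every initial point $(t,x,i)$ and every $\pi\in\Pi$ such that $\pi_h\in\Pi$ for all small $h>0$.

Statements in Sections 3 and 4 hold in both cases unless one is specified.

## 3. Verification theorem

### 3.1. A martingale identity

Define

$$
\kappa_{ij}(y)=r_i+(\mu_i-r_i)y-\tfrac12\alpha_j\sigma_i^2y^2.
$$

For $v\in\mathcal V$, let $H=H_v$ be the unique solution in $C^1(I)\cap C(I\cup\{T\})$ of the *linear* system

$$
\dot H^{ij}+\gamma_j\,\kappa_{ij}(v_i(t))\,H^{ij}+\sum_{k\in S}q_{ik}H^{kj}=0,\qquad H^{ij}(T)=b_{ij},\qquad i,j\in S. \tag{3.1}
$$

**Lemma 3.1.** *Fix $v\in\mathcal V$, $\pi\in\Pi$, $j\in S$ and an initial point $(t,x,i)$. Put $w_s=\pi(s,X^\pi_s,\epsilon_s)/X_s^\pi$ and*

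$$
D_s^j=\int_t^s\big[\kappa_{\epsilon_uj}(w_u)-\kappa_{\epsilon_uj}(v_{\epsilon_u}(u))\big]du .
$$

*Then $M_s^j=\big(X_s^\pi e^{-D^j_s}\big)^{\gamma_j}H^{\epsilon_sj}(s)$ is a martingale on $[t,T]$.*

*Proof.* Writing $X^\pi$ as a stochastic exponential and using $1-\gamma_j=\alpha_j$, we get $M^j=x^{\gamma_j}ZY$, where

$$
Z_s=\exp\Big(\gamma_j\int_t^s\sigma_{\epsilon_u}w_u\,dW_u-\frac{\gamma_j^2}{2}\int_t^s\sigma_{\epsilon_u}^2w_u^2\,du\Big),
$$

$$
Y_s=\exp\Big(\gamma_j\int_t^s\kappa_{\epsilon_uj}(v_{\epsilon_u}(u))\,du\Big)H^{\epsilon_sj}(s).
$$

Since $w$ is bounded, $Z$ is a continuous square-integrable martingale. The process $Y$ is bounded and has finite variation, and it is a martingale by Dynkin's formula for $\epsilon$ and (3.1). Thus $Z$ and $Y$ are square-integrable martingales with zero quadratic covariation, so their product is a martingale. $\square$

Taking expectations at $s=T$ gives

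$$
x^{\gamma_j}H^{ij}(t)=\mathbb E\Big[b_{\epsilon_Tj}\big(X_T^\pi e^{-D_T^j}\big)^{\gamma_j}\Big].
$$

In particular, $H^{ij}(t)>0$ whenever $\rho_{ij}(t)>0$. For $j\in S_i$ we may therefore define

$$
c_{ij}^v(t)=\big(H^{ij}(t)/\rho_{ij}(t)\big)^{1/\gamma_j}.
$$

Since $D^j=0$ when $\pi=\pi^v$, we obtain

$$
\mathcal C_j\big[X_T^\pi e^{-D_T^j}\big]=x\,c_{ij}^v(t)=\mathcal C_j\big[X_T^{\pi^v}\big]\qquad\text{for every }\pi\in\Pi. \tag{3.2}
$$

### 3.2. The equilibrium feedback function

Define $\Phi:\mathcal V\to\mathcal V$ by

$$
(\Phi v)_i(t)=m_iA_i^v(t),\qquad
A_i^v(t)=\frac{\sum_{j\in S_i}p(t,i,j)\,c_{ij}^v(t)}{\sum_{j\in S_i}\alpha_j\,p(t,i,j)\,c_{ij}^v(t)}\in\Big[\frac1{\max_j\alpha_j},\frac1{\min_j\alpha_j}\Big]. \tag{3.3}
$$

For fixed $(t,i)$, write $\phi=(\Phi v)_i(t)$ and $a=\frac12\sigma_i^2\sum_{j\in S_i}\alpha_jp(t,i,j)c^v_{ij}(t)>0$. Completing the square gives, for all real $y$ and $z$,

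$$
\sum_{j\in S_i}p(t,i,j)\,c_{ij}^v(t)\big[\kappa_{ij}(y)-\kappa_{ij}(z)\big]=a\big[(z-\phi)^2-(y-\phi)^2\big]. \tag{3.4}
$$

**Theorem 3.2 (Verification theorem).** *For $v\in\mathcal V$, the strategy $\pi^v$ is an equilibrium if and only if $\Phi v=v$.*

*Proof.* Take $\hat\pi=\pi^v$, and fix $(t,x,i)$ and $\pi$ as in Definition 2.2. For $j\in S_i$, let $w$, $D^j$ and $M^j$ be the processes of Lemma 3.1 for $\pi$. The corresponding processes for $\pi_h$ agree with these until time $t+h$, after which the $D^j$ of $\pi_h$ stays constant. Applying the lemma to $\pi_h$ and conditioning at time $t+h$, we get

$$
\mathbb E\big[b_{\epsilon_Tj}(X_T^{\pi_h})^{\gamma_j}\big]
=\mathbb E\big[M^j_{t+h}e^{\gamma_jD^j_{t+h}}\big]
=M_t^j+\mathbb E\big[M^j_{t+h}\big(e^{\gamma_jD^j_{t+h}}-1\big)\big].
$$

Here $|D_{t+h}^j|\le Kh$ for a constant $K$. Also $M^j_{t+h}\to M^j_t=x^{\gamma_j}H^{ij}(t)$ in $L^1$, because $M^j$ is a right-continuous martingale. The right-hand side is therefore $M_t^j\big(1+\gamma_j\mathbb E D^j_{t+h}\big)+o(h)$, and so

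$$
\mathcal C_j[X_T^{\pi_h}]=x\,c_{ij}^v(t)\big(1+\mathbb E D_{t+h}^j\big)+o(h).
$$

The chain leaves $i$ before time $t+h$ with probability $O(h)$, and $v$ is continuous. Hence

$$
\mathbb E D^j_{t+h}=\mathbb E\int_t^{t+h}\big[\kappa_{ij}(w_s)-\kappa_{ij}(v_i(t))\big]ds+o(h).
$$

Summing over $j$ with weights $p(t,i,j)$ and using (3.2) and (3.4), we find

$$
J^{\pi_h}(t,x,i)-J^{\pi^v}(t,x,i)=xa\Big[h\,(v_i(t)-\phi)^2-\mathbb E\int_t^{t+h}(w_s-\phi)^2ds\Big]+o(h). \tag{3.5}
$$

If $v_i(t)=\phi$, this is at most $o(h)$ for every $\pi$. If $v_i(t)\ne\phi$, let $\pi$ invest the constant proportion $\phi$. Then each $\pi_h$ is admissible, and (3.5) divided by $h$ tends to $xa\,(v_i(t)-\phi)^2>0$. $\square$

## 4. The ODEs and the equilibrium strategy

### 4.1. The non-linear ODEs

Substituting $v_i=m_iA_i$ in (3.1) and using (3.3) leads to the system

$$
\begin{cases}
\dot H^{ij}+\gamma_j\big(r_i+\theta_i^2A_i-\tfrac12\alpha_j\theta_i^2A_i^2\big)H^{ij}+\sum_{k\in S}q_{ik}H^{kj}=0,\qquad H^{ij}(T)=b_{ij},\\[2mm]
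A_i=\dfrac{\sum_{j\in S_i}p(t,i,j)\,(H^{ij}/\rho_{ij})^{1/\gamma_j}}{\sum_{j\in S_i}\alpha_j\,p(t,i,j)\,(H^{ij}/\rho_{ij})^{1/\gamma_j}} .
\end{cases} \tag{4.1}
$$

A *solution* means an $H\in C^1(I)\cap C(I\cup\{T\})$ that satisfies (4.1) and has $H^{ij}>0$ wherever $\rho_{ij}>0$.

### 4.2. Existence and uniqueness of the global solution

**Theorem 4.1.** *The map $\Phi$ has exactly one fixed point $v\in\mathcal V$, and $H_v$ is the only solution of (4.1).*

*Proof.* Let $|\cdot|$ be the maximum norm on $\mathbb R^N$, and put $R=\max_i|m_i|/\min_j\alpha_j$. By (3.3), $\Phi$ maps $\mathcal V$ into $\mathcal V_R=\{v\in\mathcal V:\sup_I|v|\le R\}$. Let $L$ be a common Lipschitz constant of the functions $\kappa_{ij}$ on $[-R,R]$.

Take $v,\tilde v\in\mathcal V_R$ and apply (3.2) with $\pi=\pi^{\tilde v}$. In this case

$$
|D_T^j|\le\delta:=L\int_t^T|v(s)-\tilde v(s)|\,ds.
$$

Since $\mathcal C_j$ is increasing and homogeneous, $e^{-\delta}\le c^v_{ij}(t)/c^{\tilde v}_{ij}(t)\le e^{\delta}$. Hence $|\log A_i^v(t)-\log A_i^{\tilde v}(t)|\le2\delta$. Both $A_i^v$ and $A_i^{\tilde v}$ are at most $1/\min_j\alpha_j$, so

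$$
|\Phi v(t)-\Phi\tilde v(t)|\le 2RL\int_t^T|v(s)-\tilde v(s)|\,ds .
$$

For $\beta>2RL$, this makes $\Phi$ a contraction of $\mathcal V_R$ in the complete metric $\sup_{t\in I}e^{-\beta(T-t)}|v(t)-\tilde v(t)|$ of Bielecki (1956). Thus $\Phi$ has a unique fixed point $v$, and $H_v$ solves (4.1).

Conversely, let $H$ solve (4.1) and set $\tilde v_i=m_iA_i$. Then $\tilde v\in\mathcal V$, and $H=H_{\tilde v}$ by uniqueness for (3.1). It follows that $\Phi\tilde v=\tilde v$, so $\tilde v=v$. $\square$

### 4.3. Equilibrium strategy

**Theorem 4.2 (Main theorem).** *Let $N\ge1$, let $Q$ be any generator, and let $\alpha_j\in(0,\infty)\setminus\{1\}$ for all $j$. In each of Cases C and U, the system (4.1) has a unique solution on $(-\infty,T]$, and*

$$
\hat\pi(t,x,i)=\frac{\mu_i-r_i}{\sigma_i^2}\,A_i(t)\,x \tag{4.2}
$$

*is an equilibrium strategy in $\Pi$. It is the only equilibrium of the form $\pi^v$ with $v\in\mathcal V$. Moreover, $1/\max_j\alpha_j\le A_i\le1/\min_j\alpha_j$, and for $t<T$,*

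$$
\mathbb E\big[b_{\epsilon_Tj}\,u^j(X_T^{\hat\pi})\big]=u^j(x)H^{ij}(t),\qquad
J^{\hat\pi}(t,x,i)=x\sum_{j\in S_i}p(t,i,j)\Big(\frac{H^{ij}(t)}{\rho_{ij}(t)}\Big)^{1/\gamma_j}.
$$

*Proof.* Combine Theorems 3.2 and 4.1. The bounds are (3.3), and the two formulas follow from Lemma 3.1 with $\pi=\hat\pi$. $\square$

**Corollary 4.3.** *The ODEs [CGL, (4.5)] have a unique positive solution on $(-\infty,T]$, and it is of class $C^1$ there. The associated strategy [CGL, (4.3)] is an equilibrium for the objective (1.2).*

*Proof.* Take Case U with $N=2$ and $\lambda_i=-q_{ii}$, and substitute $H^{ij}=(g^{ij})^{\alpha_j}$. Then $(H^{ij})^{1/\gamma_j}=(g^{ij})^{\alpha_j/(1-\alpha_j)}$, and (4.1) becomes

$$
\frac{\alpha_j}{1-\alpha_j}\,\dot g^{ij}=\Big\{\tfrac12\alpha_j\theta_i^2A_i^2-\theta_i^2A_i-r_i+\frac{\lambda_i}{1-\alpha_j}\Big[1-\Big(\frac{g^{3-i,j}}{g^{ij}}\Big)^{\alpha_j}\Big]\Big\}g^{ij},\qquad g^{ij}(T)=1.
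$$

This is [CGL, (4.5)], and our (4.2) is [CGL, (4.3)]. The right-hand side is continuous up to $T$, so $g$ is $C^1$ up to $T$. $\square$

**Remark 4.4.** In Case U, the ODE statement alone also has a direct proof. The vector field in (4.1) is smooth for $t\le T$ and positive $H$. Since $A_i$ is bounded and $q_{ik}\ge0$ for $k\neq i$, there is a constant $K$, depending only on the model, such that every positive local solution satisfies

$$
-\dot H^{ij}\ge-KH^{ij},\qquad -\sum_{i,j}\dot H^{ij}\le K\sum_{i,j}H^{ij}.
$$

Thus $e^{-K(T-t)}\le H^{ij}(t)\le N^2e^{K(T-t)}$, and the unique maximal solution is global. In Case C the vector field can be singular at $T$, because $\rho_{ij}(T)=0$ for $i\ne j$. The contraction argument is not affected by this.

## 5. The effect of conditioning on the terminal regime

Given $\epsilon_T=j$, the chain jumps from $k$ to $l$ at rate $q_{kl}\,p(s,l,j)/p(s,k,j)$ rather than $q_{kl}$. This is Doob's $h$-transform. We now show that the difference changes the equilibrium.

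### 5.1. A counterexample

We use the parameters of [CGL, Section 5.3]:

$$
\begin{gathered}
(\mu_1,r_1,\sigma_1)=(0.15,\,0.05,\,0.25),\qquad(\mu_2,r_2,\sigma_2)=(0.25,\,0.01,\,0.6),\\
\alpha_1=2,\qquad\alpha_2=3,\qquad q_{12}=q_{21}=1.
\end{gathered} \tag{5.1}
$$

**Proposition 5.1.** *Under (5.1), for every $T>0$, the strategy [CGL, (4.3)] is not an equilibrium for the objective (1.1).*

*Proof.* The strategy is $\pi^v$, where $v$ is the fixed point in Case U. We keep this $v$ and mark the two cases by superscripts. By Theorem 3.2, it suffices to show that $\Phi^{\mathrm C}v\ne\Phi^{\mathrm U}v$.

Start in regime 1 and let $\tau=T-t\downarrow0$. By (4.1), $v_k(s)\to m_k/\alpha_k$ as $s\uparrow T$. Put $\bar\kappa_{kj}=\kappa_{kj}(m_k/\alpha_k)$, so that $\bar\kappa_{12}=7/100$ and $\bar\kappa_{22}=11/300$. In either case, the martingale $Y$ in the proof of Lemma 3.1 gives

$$
c^v_{1j}(t)=\mathcal C_j\Big[\exp\int_t^T\kappa_{\epsilon_sj}(v_{\epsilon_s}(s))\,ds\Big].
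$$

The integral is $O(\tau)$, uniformly over paths. Expanding to first order,

$$
\log c_{1j}^v(t)=\bar\kappa_{1j}\,\tau+(\bar\kappa_{2j}-\bar\kappa_{1j})\,\eta_j+o(\tau),
$$

where $\eta_j$ is the mean time spent in regime 2 during $[t,T]$ under the probability with density $b_{\epsilon_Tj}/\rho_{1j}(t)$.

In Case U, and in Case C with $j=1$, this density stays bounded as $\tau\downarrow0$. A jump has probability $O(\tau)$, so $\eta_j=O(\tau^2)$. In Case C with $j=2$,

$$
\eta_2=\int_0^\tau\frac{(e^{sQ})_{12}\,(e^{(\tau-s)Q})_{22}}{(e^{\tau Q})_{12}}\,ds=\frac\tau2+O(\tau^2).
$$

The ratio $z=c^v_{12}(t)/c^v_{11}(t)$ therefore satisfies

$$
\log z^{\mathrm C}-\log z^{\mathrm U}=(\bar\kappa_{22}-\bar\kappa_{12})\frac\tau2+o(\tau)=-\frac{\tau}{60}+o(\tau).
$$

In both cases

$$
(\Phi v)_1(t)=m_1\,\frac{p(t,1,1)+p(t,1,2)\,z}{2p(t,1,1)+3p(t,1,2)\,z},
$$

which is strictly decreasing in $z$. Hence $(\Phi^{\mathrm C}v)_1(t)>(\Phi^{\mathrm U}v)_1(t)$ for all $t<T$ close to $T$. $\square$

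### 5.2. The extended HJB equations

The operator used in [CGL] is

$$
\mathcal A^\pi f^{ij}=f^{ij}_t+\big[r_ix+(\mu_i-r_i)\pi\big]f_x^{ij}+\tfrac12\sigma_i^2\pi^2f^{ij}_{xx}+\sum_{k\in S}q_{ik}f^{kj}.
$$

**Remark 5.2.** [CGL, Theorem 4.6] also asserts that $f^{ij}=u^j(x)H^{ij}(t)$, with $H$ and $v$ from Case U, satisfies the hypotheses of [CGL, Theorem 3.4]. This assertion is true. By (3.1) and (3.4),

$$
\mathcal A^\pi f^{ij}=x^{\gamma_j}H^{ij}\big[\kappa_{ij}(\pi/x)-\kappa_{ij}(v_i)\big],
$$

$$
\sum_jp(t,i,j)\big((u^j)^{-1}\big)'(f^{ij})\,\mathcal A^\pi f^{ij}=-xa\,(\pi/x-v_i)^2,
$$

which gives their condition (a).

Every integrand in their conditions (b) and (c) is bounded by a constant times $\sup_sZ_s$, with $Z$ as in Lemma 3.1. This variable is square-integrable, and remains so after conditioning on $\epsilon_T=j\in S_i$. The conditioned law has density process $p(s,\epsilon_s,j)/p(t,i,j)$, which has finite variation, so $W$ remains a Brownian motion by Girsanov's theorem. Conditions (b) and (c) now follow from the Itô isometry and dominated convergence.

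Proposition 5.1 is therefore also a counterexample to [CGL, Theorem 3.4].

That theorem can be repaired by moving the conditioning into the terminal values, as in (2.2). For the rest of this section, let each $u^j$ be any $C^1$ function on $(0,\infty)$ with positive derivative, and let $\psi_j=(u^j)^{-1}$. Define $J^\pi$ as in (2.2), with

$$
\mathcal C_j[\xi]=\psi_j\big(\mathbb E[b_{\epsilon_Tj}u^j(\xi)]/\rho_{ij}(t)\big).
$$

Let $\Pi$ be any class of locally bounded strategies for which, from every initial point, (2.1) has a unique strong solution, this solution is positive, and each $u^j(X_T^\pi)$ is integrable. Take functions $F^{ij}\in C^{1,2}([0,T)\times(0,\infty))$, continuous up to $T$, such that $F^{ij}/\rho_{ij}$ lies in the range of $u^j$ for $t<T$ and $j\in S_i$. Put

$$
\ell_{ij}(t,x)=\frac{p(t,i,j)}{\rho_{ij}(t)}\,\psi_j'\Big(\frac{F^{ij}(t,x)}{\rho_{ij}(t)}\Big),\qquad
\zeta_h^j=\frac1h\int_t^{t+h}\mathcal A^\pi F^{\epsilon_sj}(s,X_s^\pi)\,ds,
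$$

and denote the local martingale in Itô's formula by

$$
\Lambda_s^{\pi,j}=F^{\epsilon_sj}(s,X_s^\pi)-\int_t^s\mathcal A^\pi F^{\epsilon_uj}(u,X^\pi_u)\,du.
$$

**Proposition 5.3.** *In either case, let $\hat\pi\in\Pi$, and suppose that for every initial point, every $j$ and every $\pi\in\Pi$:*

*(a) $\mathcal A^{\hat\pi}F^{ij}=0$, $\ F^{ij}(T,x)=b_{ij}u^j(x)$, and $\sum_{k\in S_i}\ell_{ik}\,\mathcal A^\pi F^{ik}\le0$;*

*(b) $\Lambda^{\hat\pi,j}$ is a martingale on $[t,T]$;*

*(c) for some $h_0>0$, $\Lambda^{\pi,j}$ is a supermartingale on $[t,t+h_0]$ and $(\zeta_h^j)_{0<h\le h_0}$ is uniformly integrable.*

*Then $F^{ij}(t,x)=\mathbb E[b_{\epsilon_Tj}u^j(X_T^{\hat\pi})]$, and $\hat\pi$ is an equilibrium strategy.*

*Proof.* The representation follows from (a) and (b). By the Markov property at time $t+h$ and (c),

$$
\mathbb E\big[b_{\epsilon_Tj}u^j(X_T^{\pi_h})\big]=\mathbb E\big[F^{\epsilon_{t+h}j}(t+h,X^\pi_{t+h})\big]\le F^{ij}(t,x)+h\,\mathbb E\zeta_h^j.
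$$

Since $\psi_j$ is increasing and differentiable, and $\mathbb E\zeta_h^j$ is bounded,

$$
J^{\pi_h}(t,x,i)-J^{\hat\pi}(t,x,i)\le h\,\mathbb E\sum_{j\in S_i}\ell_{ij}(t,x)\,\zeta_h^j+o(h).
$$

Almost surely, as $s\downarrow t$, the regime $\epsilon_s$ eventually equals $i$, the values $\mathcal A^\pi F^{ij}(s,X_s^\pi)$ stay bounded, and $\ell_{ij}(s,X_s^\pi)\to\ell_{ij}(t,x)$. Thus (a) gives $\limsup_{h\downarrow0}\sum_{j\in S_i}\ell_{ij}(t,x)\zeta_h^j\le0$ almost surely. Fatou's lemma for uniformly integrable families completes the proof. $\square$

This is essentially the argument of [CGL], run under the unconditioned law. Besides that change, the hypotheses differ in three ways: strategies are locally bounded, conditions (b) and (c) include the jump part of the local martingale, and [CGL, Assumption 3.3] is dropped.

## 6. Conclusion

For power utilities and finitely many regimes, the martingale of Lemma 3.1 gives both halves of the equilibrium theorem. On a short interval it identifies the equilibria $\pi^v$, $v\in\mathcal V$, with the fixed points of $\Phi$. On the whole horizon it shows that $\Phi$ is a contraction. The ODEs of [CGL] describe the equilibrium for (1.2). For (1.1), their terminal values must be replaced by $H^{ij}(T)=\mathbf 1_{\{i=j\}}$, and $H^{ij}$ must be divided by $p(t,i,j)$ in the formula for $A_i$. We make no uniqueness claim for equilibria outside the class $\{\pi^v:v\in\mathcal V\}$.
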